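# GAUSSIAN ANTICONCENTRATION OF EVERY ORDER: REDUCTION TO MARGINALS UNDER A CORRELATION GAP, AND THE SHARP SPARSE-EIGENVALUE EXPONENT WITHOUT ONE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a standardized Gaussian vector in $\mathbb R^d$ whose pairwise correlations are bounded away from $+1$. We prove that its anticoncentration of order $m$ is determined by its $m$-dimensional marginals. For every polynomial of degree $m$, the largest absolute Gaussian integral over an orthant exceeds the largest one over an orthant with $m$ constraints by at most a factor $C(\log ed)^{m/2}$. The constant depends only on $m$ and the correlation gap, and the covariance matrix may be singular.

Let $\lambda_k$ be the smallest eigenvalue of a $k\times k$ principal block, and suppose that $\lambda_m>0$. Under the gap, the $\ell_1$-norm of the $m$th derivative of the joint distribution function is at most $C(\log ed)^{m/2}(\lambda_2\cdots\lambda_m)^{-1/2}$. Without a gap we prove the same bound with the eigenvalue factor squared, and we show that the resulting exponent $m-1$ of $1/\lambda_m$ is optimal. For every $m\ge3$ this disproves a bound stated by Zhang (ICM 2022). Under the gap we also obtain expansions of all orders in Slepian's comparison theorem, for covariance perturbations that are relatively small on sparse vectors.

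**MATHEMATICS SUBJECT CLASSIFICATION 2020.** Primary 60E15; Secondary 60G15, 62E17, 52A40

**KEYWORDS.** Anticoncentration, Gaussian comparison, sparse eigenvalue, faces of polyhedra

## 1. INTRODUCTION

Let $X=(X_1,\dots,X_d)^\top$, $d\ge 2$, be a Gaussian vector that is standardized, that is, centered with unit variances. Other means and variances amount to shifting and rescaling the coordinates. Let $\Sigma=(\rho_{i,j})$ be its correlation matrix, $G(x)=\mathbb P\{X\le x\}$ its joint distribution function, and $L=\log(ed)$. An anticoncentration inequality of order $m$ is a bound for

$$A_m=\sup_x\sum_{i_1,\dots,i_m=1}^d\big|\partial_{i_1}\cdots\partial_{i_m}G(x)\big|. \tag{1.1}$$

Nazarov's inequality [11] gives $A_1\le C\sqrt L$ for every $\Sigma$. The estimates of [1, 2] for independent coordinates lead to

$$A_m\le C_mL^{m/2}\lambda_{\min}(\Sigma)^{-m/2}. \tag{1.2}$$

Inequalities of these two types underlie Gaussian approximation, bootstrap theory and Edgeworth expansions in high dimension [6, 7, 8]. The second is void for singular $\Sigma$.

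Zhang [13] proposed that anticoncentration of order $m$ should depend on only $m$ coordinates at a time. Let $\Sigma^I$ be the correlation matrix of $X_I=(X_i)_{i\in I}$, and let $\lambda_k=\min_{1\le |I|\le k}\lambda_{\min}(\Sigma^I)$. He proved $A_2\le CL/\lambda_2$ and stated the bound

$$\frac{C_mL^{m/2}}{\lambda_m\sqrt{\lambda_{m-1}\cdots\lambda_2}} \tag{1.3}$$

for $A_3$, and for the part of (1.1) with distinct indices at every order. He left the full sum open for $m\ge4$. Fang, Koike, Liu and Zhao [7, Lemma 2.2] obtained estimates up to order three, which give $A_3\le CL^{3/2}/(\lambda_2\lambda_3)$. More recently, covariance restrictions have been removed from the $n^{-1/2}$ central limit theorem [4, 10] and from first-order Gaussian comparison [5, 10]. A pairwise correlation gap is used in [14] to improve the rate of Gaussian approximation.

Our main result turns Zhang's proposal into a two-sided inequality, valid for each combination of derivatives separately. Define

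$$\kappa=1-\max_{i\ne j}(\rho_{i,j})_+,\qquad D_m=\min_{|I|\le m}\det\Sigma^I,\qquad \Gamma_m=\min\big\{\kappa^{-m(m+3)/2},\,D_m^{-1/2}\big\}. \tag{1.4}$$

We call $\kappa$ the correlation gap. A positive gap allows correlations equal to $-1$ and exact linear relations among three coordinates.

**Theorem 1.** *Let $X$ be standardized, $m\ge1$ and $\Gamma_m<\infty$. For a polynomial $H$ of degree at most $m$ on $\mathbb R^d$, put*

$$N_m(H)=\max_{|S|\le m}\ \sup_x\big|\mathbb E[H(X);\,X_S\le x_S]\big|.$$

*Then*

$$N_m(H)\le\sup_x\big|\mathbb E[H(X);\,X\le x]\big|\le C_m\Gamma_mL^{m/2}N_m(H). \tag{1.5}$$

*For invertible $\Sigma$, the upper bound is equivalent to*

$$\|\mathcal PG\|_\infty\le C_m\Gamma_mL^{m/2}\max_{|S|\le m}\|\mathcal PG^S\|_\infty \tag{1.6}$$

*for all constant-coefficient differential operators $\mathcal P$ of order at most $m$, where $G^S(x)=\mathbb P\{X_S\le x_S\}$.*

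Under a fixed gap, every estimate of order $m$ in dimension $m$ thus transfers to dimension $d$ at the cost $L^{m/2}$, and no eigenvalue enters the transfer. One consequence is a bound for the full sum (1.1) at every order. For singular $\Sigma$ we read (1.1) with weak derivatives and an essential supremum.

**Theorem 2.** *If $X$ is standardized, $m\ge2$ and $\lambda_m>0$, then*

$$A_m\le C_mL^{m/2}\min\bigg\{\frac{\kappa^{-m(m+3)/2}}{\sqrt{\lambda_2\cdots\lambda_m}},\ \frac1{\lambda_2\cdots\lambda_m}\bigg\}. \tag{1.7}$$

For a fixed gap, the first bound improves on (1.3) by a factor $\sqrt{\lambda_m}$. The second bound is at most $C_mL^{m/2}\lambda_m^{-(m-1)}$. Although (1.2) suggests the exponent $m/2$, the exponent $m-1$ is optimal. This remains so if sparse eigenvalues of any larger fixed order are used.

**Theorem 3.** *Let $M\ge m\ge2$ and $\varepsilon>0$. There is $C=C(m,M,\varepsilon)$ such that, for all sufficiently small $\lambda>0$, some standardized Gaussian vector with invertible $\Sigma$ and all $\rho_{i,j}\ge1/2$ satisfies*

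$$d\le\lambda^{-C},\qquad\lambda_M\ge\lambda,\qquad\sum_{i_1<\dots<i_m}\partial_{i_1}\cdots\partial_{i_m}G(1,\dots,1)\ge\lambda^{-(m-1)+\varepsilon}. \tag{1.8}$$

For these vectors, (1.3) is at most a constant times $\{\lambda^{-1}\log(1/\lambda)\}^{m/2}$. Hence Theorem 6 of [13] fails for every $m\ge3$, and Theorem 7 of [13] fails as well. Section 5 identifies the step responsible, which does not affect the second-order results of [13].

The power of $L$ in Theorems 1 and 2 is also optimal, by a separate example. We do not claim that the power of $\kappa$ is optimal.

Section 2 bounds the Gaussian measure of the faces of a polyhedron. Section 3 deduces Theorems 1 and 2, Section 4 gives error bounds in Slepian's comparison theorem, and Section 5 contains the lower bounds.

We write $[d]=\{1,\dots,d\}$ and $\mathbf 1=(1,\dots,1)^\top$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\mathbb B^k$ and $\varphi_k$ are the closed unit ball and the standard Gaussian density of $\mathbb R^k$. Positive constants $c$ and $C$ may change from line to line and depend only on their subscripts, unless stated otherwise. Empty products and empty determinants equal one.

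## 2. ANTICONCENTRATION INEQUALITIES FOR FACES OF POLYHEDRA

Suppose that $\Sigma^I$ is invertible. Let $\phi_I$ be the density of $X_I$, and put

$$G_I(x)=\phi_I(x_I)\,\mathbb P\{X_j\le x_j\ \forall j\notin I\mid X_I=x_I\}. \tag{2.1}$$

For invertible $\Sigma$ this equals $(\prod_{i\in I}\partial_i)G(x)$. The right-hand side of (2.1) is jointly continuous in $(x,\Sigma)$ wherever $\lambda_{|I|+1}>0$, because the remaining coordinates then have positive conditional variances. Define

$$w_I=(\det\Sigma^I)^{1/2}G_I(x),\qquad\nu_I=\big|(\Sigma^I)^{-1/2}x_I\big|,$$

so that $0\le w_I\le e^{-\nu_I^2/2}$.

Write $X_i=\langle u_i,g\rangle$, with unit vectors $u_i$ and a standard Gaussian vector $g$ in $\mathbb R^d$. Then $w_I$ is the integral of $\varphi_d$, with respect to $(d-|I|)$-dimensional volume, over the face

$$F_I=\{y\in K:\langle u_i,y\rangle=x_i\ \forall i\in I\}\quad\text{of}\quad K=\{y:\langle u_i,y\rangle\le x_i\ \forall i\in[d]\}.$$

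Nazarov's inequality bounds the total measure of the facets. The following theorem treats every codimension.

**Theorem 4.** *Let $\Sigma$ be invertible. For all integers $k\ge1$ and $j\ge0$ and all $x\in\mathbb R^d$,*

$$\sum_{|I|=k}(1+\nu_I)^jw_I\le C_{k,j}\,\Gamma_k\,L^{(k+j)/2}. \tag{2.2}$$

The bound with $D_k^{-1/2}$ comes from attaching disjoint normal cones to the faces, as in [7, 11, 13]. That method gives little weight to faces with nearly dependent normals. For the bound in terms of $\kappa$ we attach a full ball to each face and control the overlaps. This requires high moments of the number of near maximizers,

$$Q_r=\#\Big\{i:X_i-x_i\ge\max_{j}(X_j-x_j)-r\Big\}.$$

**Lemma 1.** *Let $\kappa>0$ and let $p\ge1$ be an integer. There is $c_p\in(0,1]$ such that, for $r=c_p\kappa^{(p+2)/2}L^{-1/2}$ and every $x$,*

$$\mathbb E\,Q_r^p\le C_p\kappa^{-p/2}.$$

Clusters of near maximizers are also studied in [15]. Our proof uses the smooth maximum, as in [3], and the change of variables along a convex gradient that is familiar from mass transportation. Many separated near maximizers force the Hessian of the smooth maximum to be large in many directions, and the change of variables shows that this is rare.

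*Proof of Lemma 1.* Put $\theta=\sqrt\kappa\le1$, so that $|u_i-u_j|\ge\theta$ for $i\ne j$. Let

$$f(y)=r\log\sum_ie^{(\langle u_i,y\rangle-x_i)/r},$$

and let $\pi_i(y)$ be the probability weights proportional to the summands. Then $\nabla f=\sum_i\pi_iu_i$ and $\nabla^2f=V/r$, where $V$ is the covariance matrix of the vectors $u_i$ under $\pi$. Let $v_1\ge v_2\ge\cdots$ be its eigenvalues. At $y=g$ we have $\max_i\pi_i\le e/Q_r$.

For an integer $\ell\ge0$, let $E_\ell=\{Q_r>6(5/\theta)^\ell\}$. This event is empty unless $5^\ell<d$, so we may assume $\ell\le L$ and $\ell<d$. We claim that

$$\sum_{j>\ell}v_j>\theta^2/32\quad\text{on }E_\ell. \tag{2.3}$$

Suppose otherwise, and consider the affine space through $\nabla f$ spanned by the first $\ell$ eigenvectors of $V$. By Markov's inequality, the $u_i$ within distance $\theta/4$ of this space carry $\pi$-mass at least $1/2$. Their projections onto it are $\theta/2$-separated and lie in an $\ell$-dimensional unit ball. A comparison of volumes shows that there are at most $(5/\theta)^\ell$ of them. Thus $1/2\le(5/\theta)^\ell e/Q_r$, which is impossible on $E_\ell$.

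The $\ell$th elementary symmetric function of the $v_j$ is at least $(\sum_{j>\ell}v_j)^\ell/\ell!$, as one sees by summing over distinct indices one at a time. With $t=\ell/\sqrt L$, (2.3) therefore gives

$$\det(\mathrm{Id}+t\nabla^2f)\ge\frac1{\ell!}\Big(\frac{t\theta^2}{32r}\Big)^\ell\ge\Big(\frac{\theta^2}{32r\sqrt L}\Big)^\ell\quad\text{on }E_\ell. \tag{2.4}$$

Since $f$ is convex, the map $y\mapsto y+t\nabla f(y)$ is injective. Also $|\nabla f|\le1$ and $\langle g,\nabla f(g)\rangle\le\max_iX_i$. Consequently,

$$\begin{aligned}1&\ge\int\varphi_d(y+t\nabla f)\det(\mathrm{Id}+t\nabla^2f)\,dy\\&\ge\mathbb E\Big[e^{-t\max_iX_i-t^2/2}\det\big(\mathrm{Id}+t\nabla^2f(g)\big)\Big].\end{aligned}\tag{2.5}$$

Let $a=\sqrt{2(p+1)}$ and $\Omega=\{\max_iX_i\le a\sqrt L\}$, so that $\mathbb P(\Omega^c)\le d^{-p}$. As $t^2\le\ell$, (2.4) and (2.5) yield

$$\mathbb P(E_\ell\cap\Omega)\le\big(32e^{a+1/2}\,r\sqrt L/\theta^2\big)^\ell.$$

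Choose $c_p$ so that the base of this power equals $(\theta/5)^p/2$. Since $Q_r\le d$,

$$\mathbb E\,Q_r^p\le1+6^p+\sum_{\ell\ge0}6^p(5/\theta)^{p(\ell+1)}\,2^{-\ell}(\theta/5)^{p\ell}\le C_p\theta^{-p}.\qquad∎$$

*Proof of Theorem 4.* A set $I$ with $\nu_I>2\sqrt{kL}$ contributes at most $C_je^{-\nu_I^2/4}\le C_jd^{-k}$. All such sets together contribute at most $C_j$. Let $\sum'$ denote the sum over the other sets of size $k$. It suffices to prove $\sum'w_I\le C_k\Gamma_kL^{k/2}$.

Let $U_I$ be the span of $\{u_i:i\in I\}$. All points of $F_I$ have the same projection $p_I$ onto $U_I$, and $|p_I|=\nu_I$. The components of $g$ in $U_I$ and $U_I^\perp$ are independent. Hence, if $\nu_I\le2\sqrt{kL}$ and $B_I$ is a Borel subset of $U_I\cap L^{-1/2}\mathbb B^d$,

$$\mathbb P\{g\in F_I+B_I\}=w_I\int_{B_I}e^{-\langle p_I,z\rangle-|z|^2/2}dz\ge c_k\,w_I\operatorname{vol}_k(B_I). \tag{2.6}$$

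First take $B_I=\{\sum_{i\in I}t_iu_i:0<t_i<1/(k\sqrt L)\}$, whose volume is $(\det\Sigma^I)^{1/2}(k\sqrt L)^{-k}$. If $y=z+\sum_{i\in I}t_iu_i$ with $z\in F_I$, then $z$ is the point of $K$ nearest to $y$. Since $u_1,\dots,u_d$ form a basis, $y$ determines $I$. The sets $F_I+B_I$ are thus disjoint, and (2.6) gives $\sum'w_I\le C_kD_k^{-1/2}L^{k/2}$.

Next take $B_I=U_I\cap(r/2)\mathbb B^d$, with $r$ as in Lemma 1 for $p=k$. If $g\in F_I+B_I$, then $X_j-x_j\le r/2$ for all $j$, and $X_i-x_i\ge-r/2$ for $i\in I$. Every index in $I$ is therefore counted by $Q_r$, so $g$ belongs to at most $Q_r^k$ of the sets $F_I+B_I$. By (2.6) and Lemma 1,

$$\sum\nolimits'w_I\le C_kr^{-k}\,\mathbb E\,Q_r^k\le C_k\kappa^{-k(k+3)/2}L^{k/2}.\qquad∎$$

## 3. REDUCTION TO LOW-DIMENSIONAL MARGINALS

We expand derivatives of $G$ as sums over faces. The coefficients are the same for $G$ and for all its marginals, so they can be bounded by looking at the marginals alone.

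For invertible $\Sigma$ and $S\subseteq[d]$, regard $G^S$ as a function on $\mathbb R^d$, with $G^\emptyset=1$, and put

$$w_I^S=(\det\Sigma^I)^{1/2}\Big(\prod_{i\in I}\partial_i\Big)G^S.$$

Then $w^{[d]}_I=w_I$, and $w_I^S=0$ unless $I\subseteq S$. Moreover, with $\nu_\emptyset=0$,

$$0\le w_I^S\le w_I^I=(2\pi)^{-|I|/2}e^{-\nu_I^2/2}. \tag{3.1}$$

**Lemma 2.** *Let $\Sigma$ be invertible and let $\mathcal P$ be a constant-coefficient operator of order at most $m$. There are polynomials $q_I$ in $x_I$, of degree at most $m-|I|$, such that*

$$\mathcal PG^S=\sum_{|I|\le m}q_I\,w_I^S\qquad\text{for every }S\subseteq[d]. \tag{3.2}$$

*For $\mathcal P=\partial_{i_1}\cdots\partial_{i_m}$ they can be chosen so that*

$$|q_I|\le C_m(\lambda_1\cdots\lambda_m)^{-1/2}(1+\nu_I)^{m-|I|}. \tag{3.3}$$

*Proof of Lemma 2.* For $j\notin I$, write $\mathbb E[X_j\mid X_I]=\sum_{i\in I}\beta_i^{j|I}X_i$. The residual variance satisfies

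$$s_{j|I}^2=\frac{\det\Sigma^{I\cup\{j\}}}{\det\Sigma^I}\ge\lambda_{|I|+1}\big(1+|\beta^{j|I}|^2\big). \tag{3.4}$$

Differentiating (2.1) for the vector $X_S$, as in [13, (4.19)], gives

$$\partial_iw_I^S=\begin{cases}w^S_{I\cup\{i\}}/s_{i|I},&i\notin I,\\[4pt]-\big[(\Sigma^I)^{-1}x_I\big]_i\,w_I^S-\displaystyle\sum_{j\notin I}\frac{\beta_i^{j|I}}{s_{j|I}}\,w^S_{I\cup\{j\}},&i\in I.\end{cases}\tag{3.5}$$

Both sides vanish if $I\not\subseteq S$, and no coefficient depends on $S$. Starting from $G^S=w_\emptyset^S$, induction and linearity give (3.2) with the stated degrees.

For (3.3), consider the step from order $l$ to order $l+1$, applied to a term $q_Iw_I^S$ with $|I|\le l$. By (3.4), the numbers $1/s_{i|I}$ and $|\beta_i^{j|I}|/s_{j|I}$ are at most $\lambda_{l+1}^{-1/2}$. Also $|[(\Sigma^I)^{-1}x_I]_i|\le\lambda_{l+1}^{-1/2}\nu_I$.

Suppose that $|q_I|\le a(1+\nu_I)^{l-|I|}$. In the variable $z=(\Sigma^I)^{-1/2}x_I$, the polynomial $q_I$ then has coefficients bounded by $C_la$, because all norms on a finite-dimensional space are equivalent. Hence

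$$|\partial_iq_I|\le C_l\,a\,\lambda_{l+1}^{-1/2}(1+\nu_I)^{l-|I|}.$$

Finally, $\nu_I\le\nu_{I\cup\{j\}}$, and the new coefficient of a set receives contributions only from that set and from its subsets with one element fewer. The step therefore costs a factor $C_l\lambda_{l+1}^{-1/2}$, which proves (3.3). ∎

*Proof of Theorem 1.* The lower bound follows by sending the thresholds outside $S$ to $+\infty$.

Let $\Sigma$ be invertible, and let $N$ be the maximum on the right of (1.6). Put $a_I=\|q_Iw_I^I\|_\infty$. Taking $S=I$ in (3.2) and using (3.1), we obtain

$$a_I\le N+\sum_{I'\subsetneq I}a_{I'},\qquad|I|\le m.$$

By induction, $a_I\le C_mN$. In the variable $z=(\Sigma^I)^{-1/2}x_I$ we have $a_I=\sup_z|q_I|\varphi_{|I|}(z)$. This is a norm on the polynomials of degree at most $m-|I|$ in $|I|$ variables, and it does not involve $\Sigma$. It follows that

$$|q_I|\le C_mN(1+\nu_I)^{m-|I|}.$$

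The coefficient $q_\emptyset$ is a constant bounded by $N$. Now take $S=[d]$ in (3.2) and apply Theorem 4 with $j=m-k$. Since $1\le\Gamma_k\le\Gamma_m$ for $k\le m$, this proves (1.6).

Let $\phi$ be the density of $X$. By the Hermite expansion, the relation $H\phi=\mathcal P\phi$ is a bijection between polynomials of degree at most $m$ and operators of order at most $m$. As $G^S$ is the convolution of $\phi$ with the indicator of $\{y:y_S\ge0\}$,

$$\mathcal PG^S(x)=\mathbb E[H(X);\,X_S\le x_S].$$

Thus (1.6) is equivalent to the upper bound in (1.5).

For singular $\Sigma$, let $X^\epsilon=\sqrt{1-\epsilon}\,X+\sqrt\epsilon\,\xi$, where $\xi$ is an independent standard Gaussian vector. Apply the result to $X^\epsilon$ and to $\mathbb E[H(X)\mid X^\epsilon]$, which is a polynomial of degree at most $m$ in $X^\epsilon$. As $\epsilon\downarrow0$, the quantities in (1.4) converge to those of $X$. The probability that $x_i$ lies between $X_i$ and $X_i^\epsilon$ tends to zero uniformly in $x_i$. By the Cauchy–Schwarz inequality, $\mathbb E[H(X);X_S^\epsilon\le x_S]$ therefore converges to $\mathbb E[H(X);X_S\le x_S]$ uniformly in $x$, for each $S$. This gives (1.5). ∎

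*Proof of Theorem 2.* First let $\Sigma$ be invertible. By (3.1)–(3.3), each partial derivative of order $m$ of a marginal $G^S$ with $|S|\le m$ is bounded by $C_m(\lambda_2\cdots\lambda_m)^{-1/2}$. At most $m^m$ of these derivatives are nonzero. Applying (1.6) to $\mathcal P=\sum\pm\,\partial_{i_1}\cdots\partial_{i_m}$, for every choice of signs, gives

$$A_m\le C_m\Gamma_mL^{m/2}(\lambda_2\cdots\lambda_m)^{-1/2}.$$

By (3.4), $D_m\ge\lambda_2\cdots\lambda_m$, and (1.7) follows.

For singular $\Sigma$, the distribution functions of $X^\epsilon$ converge uniformly to $G$. The bound for each of the finitely many operators $\mathcal P$ then passes to the weak derivatives of $G$. ∎

## 4. COMPARISON OF GAUSSIAN DISTRIBUTION FUNCTIONS TO EVERY ORDER

Let $X$ be standardized and let $Y$ be a centered Gaussian vector in $\mathbb R^d$. Denote their covariance matrices by $\Sigma^X$ and $\Sigma^Y$, and their distribution functions by $G^X$ and $G^Y$. Put

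$$\Delta=\Sigma^Y-\Sigma^X,\qquad\Sigma(s)=\Sigma^X+s\Delta,\qquad\mathcal L=\frac12\sum_{i,j}\Delta_{i,j}\partial_i\partial_j.$$

Wherever $\Sigma(s)$ is invertible, the distribution function $G(x;s)$ of $N(0,\Sigma(s))$ satisfies $\partial_sG=\mathcal LG$. This is the identity behind Slepian's inequality [12]. Under a gap, the error in that inequality is determined by the bivariate marginals up to a factor of order $L$.

**Theorem 5.** *Let $X$ and $Y$ be standardized, both with correlation gap at least $\kappa>0$, and put $a=\max_{i<j}(\arcsin\rho^Y_{i,j}-\arcsin\rho^X_{i,j})_+$. Then*

$$\frac a{2\pi}\le\sup_x\big\{G^Y(x)-G^X(x)\big\}\le C\kappa^{-5}La. \tag{4.1}$$

The normal comparison inequality of Li and Shao [9] involves a weighted sum of the same arcsine differences over all pairs. Our next theorem gives expansions of arbitrary order.

**Theorem 6.** *Let $k\ge1$, and suppose that $X$ has $\kappa>0$ and $\lambda_{2k-1}>0$. Suppose that, for some $\delta\le1/2$,*

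$$|v^\top\Delta v|\le\delta\,v^\top\Sigma^Xv\quad\text{for all $v$ with at most $2k$ nonzero entries}. \tag{4.2}$$

*Then*

$$\sup_x\bigg|G^Y(x)-\sum_{j=0}^{k-1}\frac{\mathcal L^jG^X(x)}{j!}\bigg|\le C_k\,\kappa^{-k(2k+3)}(\delta L)^k. \tag{4.3}$$

The condition $\lambda_{2k-1}>0$ serves only to make the derivatives in (4.3) exist pointwise. The size of $\lambda_{2k-1}$ plays no role, and both covariance matrices may be singular. Condition (4.2) is a restricted isometry condition, of the kind satisfied by Gaussian sample covariance matrices when $d$ far exceeds the sample size.

For $k=1$ the gap is unnecessary. This was proved by Chernozhukov and Koike [5, Proposition 5], sharpening a result of Lopes and Masini [10]. We show at the end of Section 5 that the gap cannot be dropped for $k=2$.

*Proof of Theorem 5.* The lower bound follows from Sheppard's formula $\mathbb P\{X_i\le0,X_j\le0\}=1/4+(\arcsin\rho_{i,j})/(2\pi)$.

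For the upper bound we may assume, by approximation, that both matrices are invertible. The function $h_{i,j}(s)=1-\Sigma_{i,j}(s)^2$ is positive and concave on $[0,1]$. Hence $h_{i,j}(s)\ge\min(s,1-s)\max h_{i,j}$. Also

$$\frac{(\Delta_{i,j})_+}{\sqrt{\max h_{i,j}}}\le\int_0^1\frac{(\Delta_{i,j})_+}{\sqrt{h_{i,j}(s)}}\,ds\le a.$$

The correlation matrix $\Sigma(s)$ has gap at least $\kappa$. Theorem 4 thus gives

$$\partial_sG(x;s)=\sum_{i<j}\frac{\Delta_{i,j}}{\sqrt{h_{i,j}(s)}}\,w_{\{i,j\}}\le\frac{C\kappa^{-5}La}{\sqrt{\min(s,1-s)}},$$

and we integrate over $s$. ∎

*Proof of Theorem 6.* First let $\Sigma^X$ be invertible, so that $\Sigma(s)$ is invertible for $0\le s<1$. Put $b_i=\Sigma_{i,i}(s)^{-1/2}\ge(1+\delta)^{-1/2}$. By (4.2), the correlations of $\Sigma(s)$ satisfy

$$2\{1-\rho_{i,j}(s)\}\ge(1-\delta)\big(b_i^2+b_j^2-2\rho^X_{i,j}b_ib_j\big)\ge2(1-\delta)\kappa\,b_ib_j\ge\frac{2\kappa}3.$$

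Thus $\Sigma(s)$ has gap at least $\kappa/3$.

Let $|S|\le2k$. In coordinates in which $\Sigma^S(s)$ is the identity, the restriction of $\mathcal L$ to functions of $x_S$ has a coefficient matrix of spectral norm at most $\delta/\{2(1-\delta)\}\le\delta$. Applying $\mathcal L^k$ to the marginal density therefore gives a function of $L_1$-norm at most $C_k\delta^k$. Hence $\|\mathcal L^kG^S(\cdot\,;s)\|_\infty\le C_k\delta^k$.

Inequality (1.6) is invariant under rescaling of the coordinates. With $m=2k$ it yields

$$|\partial_s^kG(x;s)|=|\mathcal L^kG(x;s)|\le C_k\kappa^{-k(2k+3)}(\delta L)^k.$$

The coordinates of $Y$ have positive variances, so $G(x;s)\to G^Y(x)$ as $s\uparrow1$. Taylor's formula gives (4.3).

In general, add $\epsilon\,\mathrm{Id}$ to both matrices and rescale. This preserves (4.2) and does not decrease the gap. By (3.2), (3.5) and the continuity of (2.1), the derivatives of order at most $2k-2$ of the perturbed $G^X$ converge locally uniformly as $\epsilon\downarrow0$. So $G^X$ is of class $C^{2k-2}$, and (4.3) passes to the limit. ∎

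## 5. LOWER BOUNDS

Two simple examples show what is sharp under a gap.

For independent coordinates, choose $t$ with $\mathbb P\{X_1>t\}=1/d$. Then, as $d\to\infty$,

$$\sum_{|I|=m}G_I(t\mathbf 1)=\binom dm\varphi_1(t)^m(1-1/d)^{d-m}\asymp L^{m/2}.$$

The corresponding sum for an $m$-dimensional marginal is at most one. The power of $L$ in (1.5)–(1.7) is therefore optimal.

Next, let $1=\ell_1=\ell_2\ge\ell_3\ge\dots\ge\ell_m>0$ and $d=m$. Take $u_i$ proportional to $(\sqrt{\ell_j}\,i^{j-1})_{j\le m}$. The Cauchy–Binet and Vandermonde formulas give $\det\Sigma^I\asymp\ell_1\cdots\ell_{|I|}$, with constants depending only on $m$. Computing the trace of $(\Sigma^I)^{-1}$ shows that $\lambda_k\asymp\ell_k$, and in particular $\kappa\asymp1$. Since $A_m\ge\phi_{[m]}(0)$, the first bound in (1.7) is attained, up to constants, for every such eigenvalue profile.

We turn to Theorem 3. Bound (1.3) is derived in [13] from Theorem 5 of that paper, whose proof rescales the region $\{0<x_{j+1}\le t_jx_j,\ j<m\}$ and uses the factor $\prod_jt_j$. The Jacobian of this rescaling is $\prod_jt_j^{m-j}$. The two factors agree for $m=2$, and the construction below shows that the discrepancy cannot be repaired for $m\ge3$.

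The construction alternates two operations. The first places copies of a point set, shrunk by a factor $q$, on a grid. This shrinks the differences between competing scores by $q^2$, but it creates affine dependencies between the copies. The second lifts the whole set by a polynomial map, which removes these dependencies. A fixed number of points can split into different copies at only a bounded number of stages. The total cost of the lifts is therefore a power of $q$ that does not grow with the number of stages.

Fix $M>m\ge2$. Call $f\in C^2(\mathbb B^k)$ *$\eta$-flat* if $\nabla f(0)=0$ and $\|\nabla^2f\|\le\eta$ on $\mathbb B^k$. For a finite set $B\subset\mathbb B^k$, define the score of $b\in B$ at $y$ to be

$$\langle b,y\rangle-|b|^2/2+f(b).$$

Let $W(B,f,\delta)$ be the set of $y\in\mathbb B^k$ at which at least $m$ scores lie within $\delta$ of the largest score.

**Lemma 3.** *For each integer $J\ge0$ there are a dimension $k$ and constants $\eta\in(0,1/4]$ and $c,C>0$, depending only on $(m,M,J)$, with the following property. For every $q\in(0,1/8]$ there is $B\subset\mathbb B^k$ such that:*

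*(a) $|B|\le Cq^{-C}$.*

*(b) $\operatorname{vol}_kW(B,f,sq^{2J})\ge cs^{m-1}$ for every $\eta$-flat $f$ and $0<s\le1$.*

*(c) If $b\in B$, $S\subseteq B\setminus\{b\}$ and $|S|<M$, then some affine function $\ell$ satisfies $\ell(b)=1$, $\ell=0$ on $S$, and $|\nabla\ell|\le Cq^{-J-|S|}$.*

*Proof of Lemma 3.* For $J=0$, take $k=m-1$, $\eta=1/4$, $\alpha=1/(2m)$ and $B=\{0,\alpha e_1,\dots,\alpha e_{m-1}\}$. All $m$ scores agree at the point $y^*$ with coordinates

$$y_i^*=\alpha/2-\{f(\alpha e_i)-f(0)\}/\alpha,$$

and $|y_i^*|\le\alpha$. The cube of side $\alpha s$ centered at $y^*$ lies in $W(B,f,s)$, which gives (b). Barycentric coordinates give (c).

Suppose that $k,\eta$ and $B$ have been constructed for $J$. Put

$$\Lambda=(5q\,\mathbb Z^k)\cap\tfrac14\mathbb B^k,\qquad T=\Lambda+qB\subset\tfrac12\mathbb B^k.$$

Then $|\Lambda|\asymp q^{-k}$, and distinct copies $a+qB$, $a\in\Lambda$, are at distance at least $3q$. Let $\Phi(z)$ list the monomials in $z\in\mathbb R^k$ of degrees $2,\dots,M$. Define

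$$\Psi(z)=(z,\tau\Phi(z))\in\mathbb R^{k'},\qquad B'=\Psi(T).$$

Here $\tau>0$ is a small constant, independent of $q$, for which $\Psi(\frac12\mathbb B^k)\subset\mathbb B^{k'}$. We verify the three properties for $B'$ and $J+1$. Property (a) is immediate.

For (b), let $f$ be $\eta'$-flat on $\mathbb B^{k'}$, and fix $w\in\frac12\mathbb B^{k'-k}$. The score of $\Psi(z)$ at $(v,w)$ is $\langle z,v\rangle-R(z)$, where

$$R(z)=\frac{|z|^2}2-F(z),\qquad F(z)=\tau\langle\Phi(z),w\rangle-\frac{\tau^2}2|\Phi(z)|^2+f(\Psi(z)).$$

We have $\nabla F(0)=0$. If $\tau$ and $\eta'\le1/4$ are small enough, depending only on $k,M,\eta$, then $\|\nabla^2F\|\le\eta$ on $\frac12\mathbb B^k$. The eigenvalues of $\nabla^2R$ then lie in $[3/4,5/4]$ on this ball.

Fix $a\in\Lambda$, and let $v=\nabla R(a)+qy$ with $y\in\mathbb B^k$. Up to a term independent of $z$, the score of $\Psi(z)$ equals

$$h(z)=q\langle z-a,y\rangle-\big\{R(z)-R(a)-\langle\nabla R(a),z-a\rangle\big\}.$$

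On the copy $a+qB$ we have $h\ge-13q^2/8$. On any other copy, $|z-a|=qr$ with $r\ge4$, so $h\le q^2(r-3r^2/8)\le-2q^2$. The largest score is thus attained on $a+qB$. On that copy,

$$h(a+qb)=q^2\big\{\langle b,y\rangle-|b|^2/2+f_a(b)\big\},$$

where $f_a(b)=q^{-2}\{F(a+qb)-F(a)-q\langle\nabla F(a),b\rangle\}$ is $\eta$-flat. Moreover, $|v|\le5/16+q\le1/2$. We conclude that

$$(v,w)\in W(B',f,sq^{2J+2})\quad\text{whenever}\quad v\in\nabla R(a)+qW(B,f_a,sq^{2J}).$$

The sets on the right are disjoint for different $a$, since $|\nabla R(a)-\nabla R(a')|\ge15q/4$. Each has volume at least $cq^ks^{m-1}$. Summing over $\Lambda$ and integrating over $w$ proves (b).

For (c), let $z\in T$, and consider a set of fewer than $M$ other points of $T$. Suppose that $r_0$ of them lie in the same copy as $z$ and $r_1$ lie in other copies. By induction, some affine function with gradient of norm at most $Cq^{-J-1-r_0}$ equals one at $z$ and vanishes at the first $r_0$ points. For each remaining point $z'$, the affine function

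$$\zeta\mapsto\langle\zeta-z',z-z'\rangle/|z-z'|^2$$

equals one at $z$, vanishes at $z'$, and has gradient of norm at most $1/q$.

The constant term of each of these functions is bounded by one plus the norm of its gradient. Their product is therefore a polynomial of degree at most $M$ with coefficients bounded by $Cq^{-J-1-r_0-r_1}$. It can be written as $\ell\circ\Psi$, with $\ell$ affine and $|\nabla\ell|\le C\tau^{-1}q^{-J-1-r_0-r_1}$. This proves (c). ∎

*Proof of Theorem 3.* Since $\lambda_M$ is nonincreasing in $M$, we may assume $M>m$. Choose $J$ with $(m-1)M/(J+M)<\varepsilon$. Define $q$ by $\lambda=q^{2(J+M)}$, and take $B$ from Lemma 3. In this proof, constants may depend on $(m,M,J)$.

Fix $0<\tau\le1/2$ with $2\tau^2\le\eta$. For a standard Gaussian vector $(Z,g)$ in $\mathbb R^{1+k}$, put

$$X_b=\frac{Z+\tau\langle b,g\rangle}{n_b},\qquad n_b=\sqrt{1+\tau^2|b|^2},\qquad b\in B.$$

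This vector is standardized, its correlations are at least $3/5$, and $d=|B|\le\lambda^{-C}$ for small $\lambda$.

We first bound its sparse eigenvalue. Let $u_b=(1,\tau b)/n_b$, and let $S\subseteq B$ have at most $M$ points. For $b\in S$, take the affine function $\ell$ given by (c) for $S\setminus\{b\}$, and put $\xi=(\ell(0),\nabla\ell/\tau)$. Then $|\xi|\le Cq^{-J-M+1}$, and for any coefficients $\alpha_{b'}$,

$$\Big\langle\xi,\sum_{b'\in S}\alpha_{b'}u_{b'}\Big\rangle=\frac{\alpha_b}{n_b}.$$

Hence $\lambda_M\ge cq^{2(J+M-1)}\ge\lambda$ for small $q$.

Next we bound the derivatives from below. The function $f(b)=|b|^2/2-(n_b-1)/\tau^2$ is $2\tau^2$-flat, and

$$n_b(X_b-1)=Z-1+\tau^2\big\{\langle b,g/\tau\rangle-|b|^2/2+f(b)\big\}. \tag{5.1}$$

Let $\delta=sq^{2J}$ with $0<s\le1$. By (b), the event $g/\tau\in W(B,f,\delta)$ has probability at least $cs^{m-1}$. Given such a $g$, the maximum of (5.1) over $b$ lies in $[-\delta,0]$ when $Z$ falls in a certain subinterval of $[-1,2]$ of length $\delta$. In that case all $X_b$ are at most one, and at least $m$ of them are at least $1-2\delta$. Therefore

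$$c\,\delta s^{m-1}\le\sum_{|I|=m}\mathbb P\big\{X\le\mathbf 1,\ X_I\in[1-2\delta,1]^I\big\}=(2\delta)^m\Big\{\sum_{|I|=m}G_I(\mathbf 1)+o(1)\Big\}$$

as $s\downarrow0$ with $q$ fixed. The last step uses the continuity of (2.1), which holds because $\lambda_{m+1}>0$. It follows that, for small $\lambda$,

$$\sum_{|I|=m}G_I(\mathbf 1)\ge cq^{-2J(m-1)}=c\lambda^{-(m-1)J/(J+M)}\ge2\lambda^{-(m-1)+\varepsilon}.$$

Finally, replace $\Sigma$ by $(1-\epsilon)\Sigma+\epsilon\,\mathrm{Id}$. This matrix is invertible, and $\lambda_M$ does not decrease. For small $\epsilon$ the correlations remain at least $1/2$, and the continuity of (2.1) gives (1.8). ∎

Theorem 3 has two further consequences.

First, for $m\ge2$ the exponent $1/2$ of $1/D_m$ in Theorem 1 cannot be reduced. In particular, $\Gamma_m$ cannot be omitted. To see this, take $\mathcal P=\sum_{|I|=m}\prod_{i\in I}\partial_i$. The maximum on the right of (1.6) is then at most $D_m^{-1/2}\le\lambda^{-(m-1)/2}$. The left-hand side is at least $\lambda^{-(m-1)+\varepsilon}$, while $L=O(\log(1/\lambda))$.

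Second, Theorem 6 with $k=2$ fails if the factor involving $\kappa$ is removed, even when (4.2) is assumed for any fixed sparsity $M\ge4$. Take $X$ from Theorem 3 with $m=2$ and $\varepsilon=1/8$, and let $\Delta=\lambda^{5/4}\,\mathrm{Id}$. Then (4.2) holds for $M$-sparse vectors with $\delta=\lambda^{1/4}$. Conditioning on the added independent noise and using Nazarov's inequality gives $\|G^Y-G^X\|_\infty\le CL\lambda^{5/8}$. On the other hand, by (3.5),

$$-\mathcal LG^X(\mathbf 1)=\frac{\lambda^{5/4}}2\sum_i\Big\{G_{\{i\}}(\mathbf 1)+\sum_{j\ne i}\rho_{i,j}G_{\{i,j\}}(\mathbf 1)\Big\}\ge\frac{\lambda^{3/8}}2.$$

For small $\lambda$, the left-hand side of (4.3) is thus at least $\delta^{3/2}/4$, whereas $(\delta L)^2=O(\delta^2\log^2(1/\delta))$.
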